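# COINCIDENCE OF THE VOLUMETRIC AND LOGARITHMIC BARRIERS FOR SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We ask when the volumetric barrier for a strictly feasible linear matrix inequality, with linearly independent coefficient matrices, gives nothing new. We show that it can be a positive multiple of a logarithmic barrier only if the feasible set is affinely a symmetric cone, or a real Siegel domain built from a representation of a Euclidean Jordan algebra. We determine exactly when it is a multiple of the barrier from which it was constructed. For unbounded feasible sets in at least two variables, we then determine when the two barriers have the same central paths. The only further cases are paraboloids and a family of generalized hyperboloids. For bounded sets in at least two variables our answer on paths is partial: the boundary must be analytic and positively curved, and under a constant rank assumption the set is an ellipsoid.

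*Key words.* Volumetric barrier, semidefinite programming, central path, Newton decrement, Jordan algebra.

**1. Introduction.** Let $S(x)=\sum_{i=1}^n x_iA_i-C$, where the $A_i$ and $C$ are symmetric $m\times m$ matrices, and let $\mathcal S=\{x\mid S(x)\succeq0\}$. We always assume that the $A_i$ are linearly independent and that $S(x)\succ0$ for some $x$. The logarithmic and volumetric barriers for $\mathcal S$ are

$$f(x)=-\ln\det S(x),\qquad V(x)=\tfrac12\ln\det\nabla^2f(x).$$

The second is due to Vaidya (1996) for polyhedra, and to Nesterov and Nemirovskii (1994) in general. Anstreicher (2000) showed that it obeys the same self-concordance bounds in both settings. Barriers with smaller parameters have since been constructed; see Song and Zhang (2026).

Table 1 of Anstreicher (2000) displays the gradient of $V$ as a reweighted gradient of $f$. Sometimes the weights have no effect. On the full semidefinite cone, $V=\frac{m+1}2f$ up to a constant. On a ball with $f=-\ln(1-\|x\|^2)$ the barriers are not proportional, but they have the same central path for every objective. Here we look for all such coincidences, and obtain the following results.

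- If $V$ is a positive multiple of any logarithmic barrier, then $\mathcal S$ belongs to an explicit family of unbounded sets built from Jordan algebras. We also characterize the identity $V=\rho f+\text{const}$ (Theorem 3.1).
- For unbounded $\mathcal S$ and $n\ge2$, we classify the cases in which $V$ and $f$ have the same central paths (Theorem 3.2).
- For bounded $\mathcal S$ and $n\geq2$, equality of the paths forces an analytic, positively curved boundary. It forces an ellipsoid if all nonzero combinations of the $A_i$ have the same rank (Theorem 3.3).

The equation $V=f$ is the Monge–Ampère equation of Cheng and Yau (1982). On a cone its solution is the canonical barrier of Hildebrand (2014) and Fox (2015), and Fox asked whether a cone must be symmetric if this barrier is a multiple of the logarithm of a polynomial. Wei (2026) proves Jordan rigidity results for homogeneous hyperbolic polynomials. His Theorem 11.5 treats the condition that the Hessian determinant divide a power of the polynomial, when every factor is visible on the boundary of the cone. The conic step of our argument is close to that work and to Casalis (1991), and we claim no priority for it.

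The closest work on the weaker condition that $V$ be some function of $f$ is Fox (2016). He studies this condition together with a second one, which in our terms says that the Newton decrement is a function of $f$. He shows that the two are equivalent for homogeneous functions, and that together they give straight affine normal curves. He also asks whether homogeneity can be weakened.

Our main work is to do without homogeneity, since $C$ is arbitrary. There are two new ingredients. First, if $\det\nabla^2f$ has no complex zeros off $\{\det S=0\}$, then the Newton decrement is constant (Theorem 4.1). Second, on an unbounded $\mathcal S$, equality of the paths implies that the decrement is a function of $f$ (Theorem 5.3).

Section 2 collects background material, and §3 states the main theorems. Section 4 studies the Newton decrement and proves Theorem 3.1. The results on central paths are proved in §5.

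**2. Preliminaries.** An *LMI* is a map $S(\cdot)$ satisfying the assumptions above. We write $\Omega=\operatorname{Int}(\mathcal S)$, $p=\det S$, $H=\nabla^2f$, $A(\xi)=\sum_i\xi_iA_i$, and $\bar A(\xi)=S^{-1/2}A(\xi)S^{-1/2}$. Gradients are columns. For $x\in\Omega$,

$$Df[\xi]=-\operatorname{tr}\bar A(\xi),\qquad \xi^TH\eta=\operatorname{tr}(\bar A(\xi)\bar A(\eta)),\qquad p(x+t\xi)=p(x)\det(I+t\bar A(\xi)).\tag{1}$$

Thus $p$ has only real roots on each line meeting $\Omega$. The matrix $p^2H$ is polynomial, so $H$ is defined at all complex points with $p\ne0$. From Anstreicher (2000, Theorems 4.1 and 4.2, and (27)) we use that $\nabla^2V\succ0$, and that $DV[\xi]\le0$ when $A(\xi)\succeq0$. Affine changes of variables and congruences of $S$ alter $f$ and $V$ only by constants.

The Newton direction and the (squared) *Newton decrement* of $f$ are

$$z=-H^{-1}\nabla f,\qquad \delta=\nabla f^TH^{-1}\nabla f .$$

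By (1), $\bar A(z)$ is the orthogonal projection of $I$ onto the span of the matrices $\bar A(\xi)$. Hence $\delta=\operatorname{tr}\bar A(z)=\operatorname{tr}\bar A(z)^2\le m$.

PROPOSITION 2.1. *Let $x\in\Omega$ and $y=-\nabla f(x)$. The solution of $t\,dx_t/dt=z(x_t)$, $x_1=x$, exists in $\Omega$ for all $t>0$, and*

1. $\nabla f(x_t)=-y/t$;
2. $t\frac d{dt}\ln p(x_t)=\frac d{dt}y^Tx_t=\delta(x_t)$;
3. $t\frac d{dt}z(x_t)=(z+H^{-1}\nabla\delta)(x_t)$.

PROOF. Existence follows from $-\sqrt m\,S\preceq A(z)\preceq\sqrt m\,S$. Parts 1 and 2 follow from $Hz=-\nabla f$. Differentiating this equation gives $H\,Dz[z]=-Hz-D^3f[z,z,\cdot]$, while $\nabla\delta=-2Hz-D^3f[z,z,\cdot]$. This proves part 3. □

The recession cone of $\mathcal S$ is the pointed cone $\mathcal K=\{\xi\mid A(\xi)\succeq0\}$. Suppose that $\mathcal K\neq\{0\}$, and let $\kappa$ be the largest rank of $A(\xi)$ on $\mathcal K$. We may arrange that $S(0)=I$ and that these matrices are supported in the leading $\kappa\times\kappa$ block. In the resulting block notation,

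$$W=\operatorname{span}\mathcal K=\{\xi\mid A_{12}(\xi)=0,\ A_{22}(\xi)=0\},\qquad p_0(w)=\det A_{11}(w)\quad(w\in W).\tag{2}$$

The interior and boundary of $\mathcal K$ are taken in $W$. An irreducible factor of $p_0$ is a *boundary factor* if it vanishes on a nonempty relatively open subset of $\partial\mathcal K$.

PROPOSITION 2.2. *The product of the boundary factors vanishes on $\partial\mathcal K$. A rational function on $W$ is a polynomial if its denominator is a product of boundary factors and it is bounded on bounded subsets of $\operatorname{Int}(\mathcal K)$.*

PROOF. The other factors vanish on a nowhere dense part of $\partial\mathcal K$, which gives the first claim. Write the rational function in lowest terms. If a boundary factor divided the denominator, the numerator would share with it a zero set of dimension $\dim W-1$. This is impossible for coprime polynomials. □

We need three standard facts. For the second see Schinzel (2000, §1.2), and for the third see Bochnak et al. (1998).

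PROPOSITION 2.3.

1. *Two rational functions are algebraically dependent if and only if their gradients are everywhere parallel.*
2. *A subfield of $\mathbb R(x_1,\dots,x_n)$ that has transcendence degree one over $\mathbb R$ and contains a nonconstant polynomial equals $\mathbb R(q)$ for a polynomial $q$. Its polynomial elements form $\mathbb R[q]$.*
3. *A positive semialgebraic function of $s>0$ is asymptotic to some $\alpha s^\beta$, $\alpha>0$, as $s\to\infty$, and likewise as $s\to0$.*

Suppose that $F(w,u)=F_0(\zeta)$, where $\zeta=w-\psi(u)$ and $\psi$ is a homogeneous quadratic map. Define the symmetric matrix $\Phi(\zeta)$ by $u^T\Phi(\zeta)u=-DF_0(\zeta)[\psi(u)]$. The chain rule gives

$$\det\nabla^2F=\det\nabla^2F_0(\zeta)\,\det(2\Phi(\zeta)),\qquad \nabla^2F(w,0)=\nabla^2F_0(w)\oplus2\Phi(w).\tag{3}$$

For Jordan algebras we follow Faraut and Korányi (1994, Chapters II–IV). A Euclidean Jordan algebra is a direct sum of simple algebras $W_j$, with dimensions $n_j$, ranks $r_j$ and determinants $\det_j$. An associative inner product on $W_j$ is a multiple of $\operatorname{tr}(h\circ h')$. In the latter product $\nabla\ln\det_j(h)=h^{-1}$, and the Hessian of $-\ln\det_j$ has determinant $\det_j(h)^{-2n_j/r_j}$.

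A *representation* of $W_j$ is a linear map $\phi_j$ into the symmetric matrices of some order $k_j\ge0$ that takes the unit to $I$ and has $\phi_j(h^2)=\phi_j(h)^2$. It satisfies $\phi_j(h^{-1})=\phi_j(h)^{-1}$ and $\det\phi_j(h)=\det_j(h)^{k_j/r_j}$.

**3. Main results.** Take a Euclidean Jordan algebra with cone of squares $\mathcal K$, and a representation $\phi_j$ of each simple summand. Define $\psi=(\psi_j)$, with $\psi_j:\mathbb R^{k_j}\to W_j$, by $\operatorname{tr}(h\circ\psi_j(u_j))=u_j^T\phi_j(h)u_j$. For positive integers $a_j$ and $\alpha>0$, we call

$$\{(w,u)\mid w-\psi(u)\in\mathcal K\},\qquad \Delta(w,u)=\alpha\prod_j{\det}_j(w_j-\psi_j(u_j))^{a_j}$$

a *Jordan set* and a *Jordan polynomial* for it. These sets are real Siegel domains (Vinberg 1963), analogous to the quasi-symmetric domains of Satake (1980). For $F=-\ln\Delta$ the Newton direction is $(\zeta,0)$, the decrement is $\sum_j a_jr_j$, and (3) gives

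$$\det\nabla^2F=\text{const}\cdot\prod_j{\det}_j(\zeta_j)^{-(2n_j+k_j)/r_j}.\tag{4}$$

We call $\Delta$ *balanced*, with ratio $\rho$, if $2n_j+k_j=2\rho a_jr_j$ for all $j$.

THEOREM 3.1. *(a) If $V=-\rho\ln q$ on $\Omega$ for some polynomial $q$ and some $\rho>0$, then $\mathcal S$ is affinely equivalent to a Jordan set.*

*(b) The function $V-\rho f$ is constant if and only if, in suitable affine coordinates, $\mathcal S$ is a Jordan set and $\det S$ is a balanced Jordan polynomial for it with ratio $\rho$.*

An example is $Y\succeq XX^T$, with $Y$ symmetric and $X$ of size $r\times k$, for which $\rho=(r+k+1)/2$. A transitive group of symmetries is not enough. On the homogeneous cone of $3\times3$ psd matrices with $x_{12}=0$, one has $\det H=4x_{11}x_{22}/p^4$.

Jordan sets are unbounded, so on a bounded $\mathcal S$ the volumetric barrier is never a multiple of the logarithmic barrier of an LMI of any size. Finiteness is essential here. The function $f=-\ln\cos x$ on $(-\pi/2,\pi/2)$ is the logarithmic barrier of infinitely many linear inequalities, and it has $V=f$.

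The *central path* of a barrier $F$ for an objective $c\ne0$ is the set of $x\in\Omega$ with $c+\mu\nabla F(x)=0$ for some $\mu>0$. We say that $V$ and $f$ *have the same central paths* if these sets agree for all $c$. Equivalently, $\nabla V(x)$ is a positive multiple of $\nabla f(x)$ at every $x\in\Omega$.

THEOREM 3.2. *Let $n\ge2$, and let $\mathcal S$ be unbounded. Then $V$ and $f$ have the same central paths if and only if one of the following holds in suitable affine coordinates.*

1. *$\mathcal S$ is a Jordan set, and $\det S$ is a balanced Jordan polynomial for it.*
2. *$\mathcal S=\{w\ge\|u\|^2\}$, and $\det S$ is a polynomial in $w-\|u\|^2$.*
3. *$\mathcal S=\{w-\psi(u)\in\mathcal K,\ \Delta\ge1\}$, and $\det S$ is a polynomial in $\Delta$. Here the algebra has rank two, and $\Delta$ is a balanced Jordan polynomial with all $a_j=1$.*

Case 3 contains the solid hyperboloids. It also contains sets such as

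$$\begin{pmatrix}w_1-u_1^2&1\\1&w_2-u_2^2\end{pmatrix}\succeq0,$$

whose $4\times4$ Schur complement LMI has $\det H=4(p+1)(p+2)/p^5$.

THEOREM 3.3. *Let $n\ge2$, let $\mathcal S$ be bounded, and suppose that $V$ and $f$ have the same central paths. Then $\partial\mathcal S$ is an analytic hypersurface of positive curvature, on which $S$ has constant rank. If also $A(\xi)$ has the same rank for all $\xi\ne0$, then in suitable affine coordinates $\mathcal S$ is a ball and $\det S$ is a polynomial in $\|x\|^2$.*

In the last situation the paths do agree, by symmetry. We have not been able to remove the assumption on the rank of $A(\xi)$, so the classification of paths for bounded sets remains incomplete. For polyhedra with $n\ge2$ it is complete. By Theorems 3.2 and 3.3, the paths agree exactly when the constraints are the facets of a translated simplicial cone, each repeated equally often.

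**4. The Newton decrement.** We begin with an algebraic result. Its proof uses the algebraic curve containing a central path, which De Loera et al. (2012) study for linear programming. We take the objective to be a vector of indeterminates, so that we can differentiate with respect to it.

THEOREM 4.1. *If $\det H(x)\ne0$ for all $x\in\mathbb C^n$ with $p(x)\ne0$, then $\delta$ is constant.*

PROOF. Let $\Bbbk$ be the algebraic closure of $\mathbb C(c_1,\dots,c_n)$. The derivations $\partial_i=\partial/\partial c_i$ extend to $\Bbbk$. By the Nullstellensatz the hypothesis also holds on $\Bbbk^n$. Therefore

$$\Gamma=\{(x,t)\in\Bbbk^n\times\Bbbk\mid t\,p(x)\ne0,\ \nabla p(x)/p(x)=tc\}$$

is a smooth curve on which $t$ is everywhere a local coordinate. Since $\det H\not\equiv0$, the entries of $\nabla p/p$ form a transcendence basis of $\mathbb C(x)$. Sending them to $c$ embeds $\mathbb C(x)$ in $\Bbbk$. This gives a point $(x^*,1)\in\Gamma$ whose coordinates $x_i^*$ are algebraically independent over $\mathbb C$. Let $\bar\Gamma$ be the smooth projective completion of the component through this point.

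We claim that every point of $\bar\Gamma$ where $t$ has a value $t_0\ne0,\infty$ lies in $\Gamma$. Expand $x$, $t$ and $p=p(x)$ in a local parameter $\tau$, as elements of $\Bbbk((\tau))$. Let the $\partial_i$ act on coefficients. If $\partial$ is $\partial_\tau$ or one of the $\partial_i$, then

$$\partial p/p=t\,c^T\partial x,$$

because the polynomial $p$ has complex coefficients. Put $\ell=c^Tx$. Then $\partial_\tau\ell=t^{-1}\partial_\tau p/p$. The right side has at most a simple pole, with residue $\operatorname{ord}(p)/t_0$. The left side has no residue. Hence $\operatorname{ord}(p)=0$ and $\ell\in\Bbbk[[\tau]]$. It follows that

$$x_i=\partial_i\ell-t^{-1}\partial_ip/p\in\Bbbk[[\tau]].$$

Thus $x$ is finite and $p\ne0$ at the point, as claimed.

The map $t:\bar\Gamma\to\mathbb P^1$ is consequently unramified outside $0$ and $\infty$. By the Riemann–Hurwitz formula, each of these values has exactly one preimage. The function $p$ has no zeros or poles elsewhere, so $p^a/t^b$ is constant for some integers $a>0$ and $b$. On $\Gamma$ we have $H\,dx/dt=-c$, and hence

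$$\frac ba=\frac tp\frac{dp}{dt}=-(tc)^TH^{-1}(tc)=-\delta .$$

The rational function $\delta+b/a$ vanishes at $x^*$, so it vanishes identically. □

THEOREM 4.2. *If $\delta$ is constant, then $\mathcal K\ne\{0\}$ and $\delta=\kappa$. Moreover there are affine coordinates $(w,u)$, with $w\in W$, and a homogeneous quadratic map $\psi$ such that*

$$p=p_0(w-\psi(u)),\qquad \mathcal S=\{w-\psi(u)\in\mathcal K\}.$$

PROOF. Proposition 2.1 gives $z(x_t)=tz(x)$, so $x_t=x+(t-1)z(x)$ and $p(x_t)=t^\delta p(x)$. By (1), $\bar A(z)$ is an orthogonal projection of rank $\delta$. As $f$ is not constant, $\delta>0$. Thus $0\ne z\in\mathcal K$ and $\delta\le\kappa$.

The matrix $X=S^{-1/2}(I-\bar A(z))S^{-1/2}$ is psd of rank $m-\delta$, and

$$XSX=X,\qquad A(z)=S-SXS,\qquad \operatorname{tr}(XA(\xi))=0\ \text{ for all }\xi.$$

The last relation gives $XA(\xi)=0$ for $\xi\in\mathcal K$. Hence $\delta=\kappa$, and $X=0\oplus S_{22}^{-1}$ in the blocks of (2). The same relation now says that $\ln\det S_{22}$ has zero gradient. Its Hessian vanishes too, so $A_{22}=0$ and $S_{22}=I$.

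Write $x=(w,u)$, with $u$ in a complement of $W$. The equation $A(z)=S-SXS$ reads

$$A_{11}(z)=I+A_{11}(w)+A_{11}(u)-A_{12}(u)A_{12}(u)^T .$$

Since $z\in W$ and $A_{11}$ is injective on $W$, we obtain $z=w+b(u)-\psi(u)$, with $b$ affine and $\psi$ homogeneous quadratic. Absorb $b$ into $w$. The displayed matrix is the Schur complement of $S_{22}$ in $S$, which gives both formulas. □

The next lemma is a barrier version of the theorem of Casalis (1991) on homogeneous quadratic variance functions. We include a short proof.

LEMMA 4.3. *Let $p_1$ be a homogeneous polynomial on $W$, and let $H_1=-\nabla^2\ln p_1$. Suppose that $p_1(e)>0$, $H_1(e)\succ0$, and $H_1^{-1}$ is polynomial. Then $W$, with inner product $H_1(e)$, is a Euclidean Jordan algebra with unit $e$, in which $\nabla\ln p_1(w)=w^{-1}$. Moreover $p_1=\alpha\prod_j\det_j^{a_j}$ with positive integers $a_j$.*

PROOF. Use the inner product $H_1(e)$, and put $g=\nabla\ln p_1$ and $G=H_1^{-1}$. Then $G$ is homogeneous quadratic, so

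$$G(e+h)=I+2L(h)+G(h),$$

where $2L(h)=D^2g(e)[h,\cdot]$ is self-adjoint and $L(e)=I$. The product $h\circ h'=L(h)h'$ is commutative. Write $L=L(h)$, $h^2=Lh$, $h^3=L^2h$, and

$$g(e+h)=e-h+h^2-g_3(h)+g_4(h)-\cdots,$$

with $g_k$ homogeneous of degree $k$. Euler's identity gives $G(w)g(w)=w$, so

$$g_3=2h^3-G(h)h,\qquad g_4=2Lg_3-G(h)h^2.$$

The quadratic terms of $-Dg=G^{-1}$ give $Dg_3=4L^2-G(h)$. Applying this to $h$ gives $3g_3=4h^3-G(h)h$, and therefore $g_3=h^3$. Differentiating, we find $G(h)=2L^2-L(h^2)$, and then $g_4=h^2\circ h^2$.

Since $g_4$ is a gradient, $Dg_4=4L(h^2)L(h)$ is self-adjoint. Thus $L(h^2)$ commutes with $L(h)$, which is the Jordan identity. The map $G$ is the quadratic representation, so $g(w)=G(w)^{-1}w=w^{-1}$.

On $W_j$ the inner product is $a_j\operatorname{tr}(h\circ h')$ for some $a_j>0$. Integration gives the formula for $p_1$. The $a_j$ are root multiplicities of $p_1$ on a generic line parallel to $e$, so they are integers. □

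PROOF OF THEOREM 3.1. Sufficiency in (b) follows from (4). If $V-\rho f$ is constant then $\rho>0$, by convexity. We may therefore assume the hypothesis of (a).

The rational function $d=1/\det H$ has $\nabla d/d=2\rho\nabla q/q$. Its order along every hypersurface is nonnegative, so it is a polynomial. Theorems 4.1 and 4.2 apply.

Let $p_1$ be the product of the boundary factors of $p_0$, with their multiplicities, signed to be positive on $\operatorname{Int}(\mathcal K)$. Let $\tilde p=p_1(w-\psi(u))$ and $\tilde H=-\nabla^2\ln\tilde p$. Since $\tilde p$ divides $p$, (1) shows that $\xi^T\tilde H\xi$ is the sum of the squares of some of the eigenvalues of $\bar A(\xi)$. Since $\tilde p$ vanishes on $\partial\mathcal S$, an eigenvalue of largest modulus is among them. Hence

$$H/m\preceq\tilde H\preceq H\quad\text{on }\Omega.\tag{5}$$

By (3), $d\det\tilde H$ is a function of $w-\psi(u)$, homogeneous of degree zero, with denominator a power of $p_1$. By (5) and Proposition 2.2 it is a positive constant. It follows that $\tilde H(w,0)^{-1}$ also has a power of $p_1$ as denominator. This matrix is bounded on bounded subsets of $\operatorname{Int}(\mathcal K)$, by (1) and (5). Thus it is polynomial. Its two blocks in (3) are $H_1^{-1}$ and $(2\Phi)^{-1}$.

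Apply Lemma 4.3 at some $e\in\operatorname{Int}(\mathcal K)$. The interiors of $\mathcal K$ and of the cone of squares agree, because each is the component of $\{p_1\ne0\}$ containing $e$.

Define $\phi$ by $u^T\phi(h)u=\langle h,\psi(u)\rangle$, so that $\Phi(w)=\phi(w^{-1})$. Choose the coordinates $u$ so that $\phi(e)=I$. The polynomial map $\Phi^{-1}$ is homogeneous of degree one, and its derivative at $e$ is $\phi$. Therefore $\phi(w^{-1})=\phi(w)^{-1}$. The second order terms at $e$ give $\phi(h^2)=\phi(h)^2$.

The units of the $W_j$ map to complementary orthogonal projections, which split $\phi$ into representations $\phi_j$. After rescaling each $u_j$, the set $\mathcal S$ is a Jordan set and $\tilde p$ is a Jordan polynomial for it. This proves (a).

In case (b), $\det\tilde H$ is a multiple of $p^{-2\rho}$, and has poles only where $\tilde p=0$. So in this case

$$\text{every irreducible factor of }p_0\text{ is a boundary factor.}\tag{6}$$

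Thus $p$ is a constant multiple of $\tilde p$, and it is balanced by (4). □

**5. Central paths.** In this section $n\ge2$. Except when proving sufficiency in Theorem 3.2, we assume that $V$ and $f$ have the same central paths. Each level set of $f$ is a point or the boundary of a convex set that contains no line, and so is connected. Hence $\det H=R(p)$ on $\Omega$, for a positive semialgebraic function $R$.

We first pass to affine limits, in the manner of Benzécri (1960). By *the end* we mean $p\to\infty$ if $\mathcal S$ is unbounded, and $p\to0$ if it is bounded. A *limit* of $S$ is an LMI $S_\infty=\lim M_k^TS(T_k\,\cdot)M_k$, with nonsingular matrices $M_k$ and invertible affine maps $T_k$, such that $T_kx$ tends to the end for $x\in\Omega_\infty$.

LEMMA 5.1. *For every limit, $V_\infty-\rho f_\infty$ is constant for some $\rho$. There is an integer $\kappa'\ge1$ such that $\delta\to\kappa'$ uniformly at the end, and $\delta_\infty\equiv\kappa'$ for every limit.*

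PROOF. Let $R(s)\sim\alpha s^{-2\rho}$ at the end. For $x,x'\in\Omega_\infty$,

$$\frac{\det H_\infty(x)}{\det H_\infty(x')}=\lim\frac{R(p(T_kx))}{R(p(T_kx'))}=\left(\frac{p_\infty(x)}{p_\infty(x')}\right)^{-2\rho}.$$

By Theorem 3.1, $\delta_\infty$ is a constant positive integer.

Given points $x_k$ tending to the end, choose $T_k$ and $M_k$ so that $T_k0=x_k$, the transformed LMI equals $I$ at $0$, and its coefficient matrices are orthonormal. A subsequence converges to a limit, and along it $\delta(x_k)\to\delta_\infty(0)$. Thus the distance from $\delta$ to the positive integers tends to zero at the end. The subsets $\{p>s\}$ and $\{p<s\}$ of $\Omega$ are connected, so only one integer occurs. □

The limits that we use have the form

$$S_\infty(w,u,v)=\begin{pmatrix}A_{11}(w)&A_{12}(u)\\A_{12}(u)^T&I+A_{22}(v)\end{pmatrix}.\tag{7}$$

They arise from $S(tw,t^{1/2}u,v)$ by congruence with $t^{-1/2}I\oplus I$. Here $f_\infty$ is even in $u$, and its Hessian at $u=0$ is block diagonal. If the leading block has order $\kappa$, it follows that

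$$\kappa'=\kappa+\delta_2(v),\tag{8}$$

where $\delta_2$ is the decrement of $f_2=-\ln\det(I+A_{22}(v))$. Thus $\delta_2$ is constant. It is positive if there are any variables $v$, and is taken to be zero otherwise.

LEMMA 5.2. *Let $\mathcal S$ be unbounded, and use the notation (2).*

1. *$S_{22}=I$.*
2. *Write $x=(w,u)$ with $w\in W$. Then $t^{-\kappa}p(tw,t^{1/2}u)\to p_\infty$ as $t\to\infty$, where $p_\infty$ is, in suitable coordinates, a balanced Jordan polynomial for a set with recession cone $\mathcal K$. Also (6) holds.*
3. *There are $s_0,\alpha_0>0$ such that, whenever $x\in\Omega$ has $p(x)\ge s_0$, the points $x_t/t$ have a limit point $e'\in\mathcal K$ as $t\to\infty$, with $-\nabla f(x)^Te'=\kappa$ and $p_0(e')\ge\alpha_0p(x)$.*

PROOF. By Lemma 5.1 and Proposition 2.3, there are $s_0\ge1$ and $\alpha,\epsilon>0$ such that $|\delta-\kappa'|\le\alpha p^{-\epsilon}\le\frac12$ when $p\ge s_0$. If $p(x)\ge s_0$, Proposition 2.1 first gives $p(x_t)\ge t^{1/2}$ for $t\ge1$. Integrating again gives

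$$p(x_t)\ge\alpha_0\,p(x)\,t^{\kappa'}\quad(t\ge1),\qquad\alpha_0=\exp(-2\alpha/\epsilon).\tag{9}$$

The vector $y=-\nabla f(x)$ is positive on $\mathcal K\setminus\{0\}$, and $y^Tx_t/t\to\kappa'$. Therefore $x_t/t$ is bounded, and each limit point $e'$ lies in $\mathcal K$ and has $y^Te'=\kappa'$.

Choose coordinates $(w,u,v)$ in which $W=\{u=0,v=0\}$ and $\ker A_{22}=\{v=0\}$. Letting $t\to\infty$ produces the limit (7). It is strictly feasible, and its coefficient matrices are independent by the choice of coordinates.

Suppose that variables $v$ are present, so that $\delta_2>0$. Since $\nabla f_2\nabla f_2^T\preceq\delta_2\nabla^2f_2$, the function $(\det S_{22})^{1/\delta_2}$ is concave, and grows at most linearly in $v$. The $v$-component of $x_t$ is $o(t)$. Fischer's inequality and (8) give

$$p(x_t)\le\det S_{11}(x_t)\det S_{22}(x_t)=O(t^\kappa)\,o(t^{\kappa'-\kappa}),$$

contradicting (9).

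Hence there are no variables $v$, so $S_{22}=I$ and $\kappa'=\kappa$. Part 3 follows from (9) and $p\le\det S_{11}$. The limit has the same $\mathcal K$ and, up to a constant factor, the same $p_0$ as $S$. Part 2 is therefore Theorem 3.1(b) and (6), applied to the limit. □

THEOREM 5.3. *If $\mathcal S$ is unbounded, $n\geq 2$, and $V$ and $f$ have the same central paths, then $\delta$ and $p$ are algebraically dependent.*

PROOF. We first find many segments on which $p$ is uniformly bounded. Fix any $u$, and any $e\in\operatorname{Int}(\mathcal K)$ with $p_0(e)=1$. Let $\eta=\nabla\ln p_0(e)$. This vector is positive on $\mathcal K\setminus\{0\}$, and $\eta^Te=\kappa$.

The slice of $\Omega$ with the given $u$ is nonempty, because $S_{22}=I$. Since $\ln p$ grows at most logarithmically, $\ln p(w,u)-\eta^Tw$ attains its maximum over the slice, say at $x$. Then $-\nabla f(x)$ agrees with $\eta$ on $W$. If $p(x)\ge s_0$, Lemma 5.2 and the concavity of $\ln p_0$ give

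$$\alpha_0p(x)\le p_0(e')\le p_0(e)\exp(\eta^T(e'-e))=1.$$

In all cases, then, $p(x)\le\max(s_0,1/\alpha_0)$. Concavity also gives $p(x+te)\le p(x)\exp(\kappa t)$ for $t\geq0$. So the segment from $x$ to $x+e$ lies in $\Omega_1=\{x\in\Omega\mid p(x)\le s_1\}$, where $s_1$ does not depend on $e$ or $u$.

Let $\mathcal B$ be the algebra of polynomials that are bounded on $\Omega_1$. Let $b\in\mathcal B$ have degree $\nu$ in $w$, and let $b_\nu(w,u)$ be its part of that degree. Then $b_\nu(e,u)$ is the coefficient of $t^\nu$ in $b(x+te)$, so it is bounded uniformly in $e$ and $u$. Consequently $b_\nu$ does not depend on $u$, and $b_\nu^\kappa/p_0^\nu$ is bounded on $\operatorname{Int}(\mathcal K)$. By (6) and Proposition 2.2 this ratio is a polynomial, homogeneous of degree zero.

Thus $b_\nu$ is a constant multiple of $p_0^{\nu/\kappa}$. The elements of $\mathcal B$ of degree at most $\nu$ in $w$ therefore form a space of dimension at most $\nu+1$. The monomials in two algebraically independent elements would make this dimension grow quadratically. So any two elements of $\mathcal B$ are dependent.

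The polynomial $p^{2n}\det H$ is a function of $p$ on $\Omega$. Every value in $(0,s_1]$ is taken by $p$ on one bounded segment in $\mathcal S$, so this polynomial belongs to $\mathcal B$. Since $0\le\delta\le m$, so does the polynomial

$$\delta\,p^{2n}\det H=p^{2n}\nabla f^T\operatorname{adj}(H)\nabla f.$$

Both are algebraic over $\mathbb R(p)$, and hence so is their quotient $\delta$. □

PROOF OF THEOREM 3.2. We begin with sufficiency. In each case $f=\varphi(F)$, where $F=-\ln\Delta$ for a balanced Jordan polynomial $\Delta$. The decrement $\delta_F$ of $F$ is constant, and

$$\det H=(\varphi')^{n-1}(\varphi'+\delta_F\varphi'')\det\nabla^2F.$$

By (4) this is a function of $F$, so $\nabla V$ and $\nabla f$ are parallel. Both barriers are strictly convex and nonincreasing along a nonzero recession direction.  Their derivatives in that direction are therefore negative, and the gradients point the same way.

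For necessity, Theorem 5.3 and Proposition 2.3 give $\mathbb R(p,\det H,\delta)=\mathbb R(q)$ and $p=\gamma(q)$, with polynomials $q$ and $\gamma$. Since $\nabla p\ne0$ on $\Omega$, we may assume that $\gamma'(q)>0$ there. Also $\delta=\Lambda(f)$ for a smooth function $\Lambda$.

Fix a level set $N$ in $\Omega$ on which $p\ge s_0$. By Proposition 2.1,

$$t\frac{df}{dt}=-\Lambda(f),\qquad t\frac{dz}{dt}=(1-\Lambda'(f))z$$

along $x_t$. It follows that $x_t=x+\sigma(t)z(x)$ for $x\in N$, where $\sigma(t)$ does not depend on $x$. By Lemma 5.2, $z(x)\in\operatorname{Int}(\mathcal K)$. The map $x\mapsto x+\sigma z(x)$ takes $N$ to a level set and preserves the direction of the gradient. Hence there is one polynomial $\pi$ such that, for all $x\in N$,

$$q(x+\sigma z(x))=\pi(\sigma),\qquad\nabla q(x+\sigma z(x))=\frac{\pi'(\sigma)}{\pi'(0)}\nabla q(x).\tag{10}$$

These identities are polynomial in $\sigma$, so they hold for all $\sigma$.

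Let $U=\nabla q^T\operatorname{adj}(\nabla^2q)\nabla q$. The level sets of $q$ have Gaussian curvature $\pm U/\|\nabla q\|^{n+1}$, and

$$\delta\det H=\left(-\gamma'(q)/\gamma(q)\right)^{n+1}U.\tag{11}$$

Thus $U=\omega(q)$ for a polynomial $\omega$, and $U\neq0$ on $\Omega$.

Fix $x\in N$, and let $J(\sigma)$ be the determinant of $I+\sigma Dz(x)$ on the common tangent space of the level sets. It is a polynomial of degree at most $n-1$. Because normals are preserved, the curvature at $x$ is $J(\sigma)$ times the curvature at $x+\sigma z(x)$. With (10) this gives

$$\omega(\pi(\sigma))\,J(\sigma)=\alpha\,\pi'(\sigma)^{n+1},\qquad\alpha\ne0.\tag{12}$$

Let $k=\deg\pi$. As $\deg J<n+1$, every complex critical value of $\pi$ is a root of $\omega$. By (12), every preimage of a root of $\omega$ is a critical point. Each critical value therefore accounts for at least $k/2$ of the $k-1$ roots of $\pi'$, so there is at most one critical value. After subtracting a constant from $q$, we conclude that

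$$\pi(\sigma)=\alpha_1(\sigma-\sigma_0)^k,\qquad\alpha_1>0,\quad\sigma_0\in\mathbb R,$$

and that $\omega$ is a monomial.

The polynomial $\gamma(\pi(\sigma))=p(x+\sigma z)$ has only real roots. If $k\ge3$, this forces $\gamma$ to be a monomial. The $\kappa$ nonzero eigenvalues of $\bar A(z)$ are then equal at every point of these paths, so $\delta\equiv\kappa$. By (11), $\det H$ is a multiple of a power of $p$. Theorem 3.1 gives case 1.

Now let $k\le2$. Give $w$ weight $1$ and $u$ weight $\frac12$. By Lemma 5.2, $p$ has weighted degree $\kappa$, and $\kappa=k\deg\gamma$ because $z\in\operatorname{Int}(\mathcal K)$. So $q$ has weighted degree $k$, and its leading part $q_\infty$ satisfies $p_\infty=\text{const}\cdot q_\infty^{\deg\gamma}$. The form $q_0=q_\infty(\cdot,0)$ is invariant under no nonzero translation, because $\nabla^2\ln p_0$ is nonsingular. We claim that

$$q=q_0(w-b(u)),\qquad\deg b\le2.$$

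For $k=1$ this is immediate. For $k=2$, the set $N$ meets every slice with fixed $u$. By (10), that slice contains a point $x+\sigma_0z(x)$ where $q$ and $\nabla q$ vanish. This gives the formula, and the terms linear in $w$ show that $b$ is polynomial of degree at most two. Absorbing the affine part of $b$ into $w$, we obtain $q=q_\infty$.

The Jordan polynomial $p_\infty$ has $\sum_jr_j$ distinct roots on a generic line parallel to the unit. Hence $\sum_jr_j\le k\le2$. If the rank is one, then in suitable coordinates $p$ is a polynomial in $w-\|u\|^2$. Translating its largest root to zero gives case 2.

If the rank is two, then $q$ is a balanced Jordan polynomial with all $a_j=1$. The roots of $\gamma$ are nonnegative, since $\gamma\circ\pi$ has only real roots. Let $s$ be the largest. The set $\{w-\psi(u)\in\operatorname{Int}(\mathcal K),\ q>s\}$ is a component of $\{p\ne0\}$. It meets $\Omega$ far out along any interior recession direction, so it equals $\Omega$. This is case 1 if $s=0$, and case 3 with $\Delta=q/s$ otherwise. □

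PROOF OF THEOREM 3.3. Move a boundary point to the origin, and arrange that $S(0)=0\oplus I$, with zero block of order $\kappa$. Choose coordinates in which

$$\ker A_{11}=\{w=0\},\qquad\ker A_{11}\cap\ker A_{12}=\{w=0,u=0\}.$$

Letting $t\to0$ produces the limit (7). It is strictly feasible because $A_{11}\succ0$ on $\Omega$. The set $\{v\mid I+A_{22}(v)\succeq0\}$ is a slice of $\mathcal S$ and is bounded, so $\delta_2$ vanishes at its analytic center. By (8) there are no variables $v$, and $\kappa=\kappa'$. Thus $S$ has constant rank on $\partial\mathcal S$.

Near the origin, the Schur complement $Y=S_{11}-S_{12}S_{22}^{-1}S_{12}^T$ therefore vanishes on $\partial\mathcal S$. The analytic function $\operatorname{tr}Y$ is positive on $\Omega$ and has nonzero gradient, so it is a local defining function for $\Omega$. A tangent vector $\xi\ne0$ at the origin has $A_{11}(\xi)=DY[\xi]=0$. Hence $A_{12}(\xi)\ne0$, and

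$$D^2(\operatorname{tr}Y)[\xi,\xi]=-2\operatorname{tr}(A_{12}(\xi)A_{12}(\xi)^T)<0.$$

This proves the first assertion.

Suppose next that $A(\xi)$ has rank $l$ for all $\xi\ne0$. By (1), $p$ has degree $l$, and its leading form $p_l$ vanishes at no nonzero real point. For large $\|x\|$ put $f=-\ln|p|$. By Proposition 2.3, $p$ and $\det H$ are rational functions of one polynomial. Hence for large $\|x\|$,

$$\ln|\det\nabla^2f|=\Psi(f),\tag{13}$$

where $\Psi'(f)$ has a limit $\beta$, and $\Psi(f)-\beta f$ has a finite limit, as $f\to-\infty$.

Let $h=|p_l|^{1/l}$. Then $t^2H(tx)\to-l\nabla^2\ln h(x)$ as $t\to\infty$, and Euler's identity gives

$$\det\nabla^2(h^2/2)=-h^{2n}\det\nabla^2\ln h.$$

The matrix $\nabla^2h^2$ is positive definite at a point of $\{h=1\}$ farthest from the origin. Passing to the limit in (13), we find that $\beta=2n/l$, and that $\det\nabla^2h^2$ is a positive constant for $x\neq0$. In particular $\nabla^2h^2\succ0$ there. A theorem of Deicke (1953) states that a norm, smooth away from the origin, with these two properties is Euclidean. We may thus assume that $h=\|x\|$.

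In polar coordinates $(r,\theta)$ we now have $f=-l\ln r+\sum_{k\ge1}r^{-k}\chi_k(\theta)$. Suppose that $\chi_k$ is the first nonconstant coefficient. At $-l\ln r$, the linearization of the left side of (13) is

$$l^{-1}\left(r^2\partial_r^2-(n-1)r\partial_r+\mathcal L\right),$$

where $\mathcal L$ is the nonnegative Laplacian on the sphere. Comparing the nonradial terms of order $r^{-k}$ in (13) shows that

$$\left(\mathcal L+k(k+n)-2n\right)\chi_k\quad\text{is constant.}$$

For $k=1$ this says that $\chi_1$ is affine, and a translation of $x$ makes it constant. For $k\ge2$ the operator is positive definite and preserves constants, so $\chi_k$ is constant, a contradiction. After the translation, therefore, $p$ is radial and so is a polynomial in $\|x\|^2$. The convex component $\Omega$ of $\{p\ne0\}$ is then a ball. □

**References**

Anstreicher, K. M. 2000. The volumetric barrier for semidefinite programming. *Math. Oper. Res.* **25** 365–380.

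Benzécri, J.-P. 1960. Sur les variétés localement affines et localement projectives. *Bull. Soc. Math. France* **88** 229–332.

Bochnak, J., M. Coste, M.-F. Roy. 1998. *Real Algebraic Geometry*. Springer, Berlin.

Casalis, M. 1991. Les familles exponentielles à variance quadratique homogène sont des lois de Wishart sur un cône symétrique. *C. R. Acad. Sci. Paris Sér. I* **312** 537–540.

Cheng, S. Y., S. T. Yau. 1982. The real Monge–Ampère equation and affine flat structures. *Proc. 1980 Beijing Sympos. on Differential Geometry and Differential Equations*. Science Press, Beijing, 339–370.

Deicke, A. 1953. Über die Finsler-Räume mit $A_i=0$. *Arch. Math.* **4** 45–51.

De Loera, J. A., B. Sturmfels, C. Vinzant. 2012. The central curve in linear programming. *Found. Comput. Math.* **12** 509–540.

Faraut, J., A. Korányi. 1994. *Analysis on Symmetric Cones*. Oxford University Press, Oxford.

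Fox, D. J. F. 2015. A Schwarz lemma for Kähler affine metrics and the canonical potential of a proper convex cone. *Ann. Mat. Pura Appl.* **194** 1–42.

———. 2016. Functions dividing their Hessian determinants and affine spheres. *Asian J. Math.* **20** 503–530.

Hildebrand, R. 2014. Canonical barriers on convex cones. *Math. Oper. Res.* **39** 841–850.

Nesterov, Y., A. Nemirovskii. 1994. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, Philadelphia.

Satake, I. 1980. *Algebraic Structures of Symmetric Domains*. Princeton University Press, Princeton.

Schinzel, A. 2000. *Polynomials with Special Regard to Reducibility*. Cambridge University Press, Cambridge.

Song, Z., R. Zhang. 2026. A matrix Lee–Sidford barrier and faster semidefinite programming. arXiv:2611.30757.

Vaidya, P. M. 1996. A new algorithm for minimizing convex functions over convex sets. *Math. Programming* **73** 291–341.

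Vinberg, E. B. 1963. The theory of convex homogeneous cones. *Trans. Moscow Math. Soc.* **12** 340–403.

Wei, D. 2026. Riesz kernels of hyperbolic polynomials: positivity, admissible exponents and Jordan rigidity. arXiv:2609.31592.
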